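# Almost Sure Stability of On-line Learning from Finite Training Sets: Collective Modes and Rare Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the almost sure growth rate of perturbations in on-line gradient descent with $p\to\infty$ recycled examples, linearized about a solution with zero training error. We assume that there are more examples than weights, that the Hessian is well conditioned, and that the gradients of different examples are nearly orthogonal and generic. Above a negative floor set by the spectral gap, the rate is the larger of a collective rate and a rate due to individual examples. A group of $p^\beta$ similar examples contributes the growth rate of the moment of order $2\beta$ of a one-example cavity process. For groups of size $p^{o(1)}$ we prove only the upper bound. For nondegenerate networks with finitely many hidden units, bounded slopes, Gaussian inputs and sufficiently many examples per weight, we obtain the exact critical learning rate for local convergence to the teacher. Recycling strictly lowers it unless the gradient norm is constant across examples. With rare large inputs, both the mean-field and the mean-square criteria can fail, and raising the learning rate can restore stability.

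## I. INTRODUCTION

On-line learning fails when the learning rate is too large. For infinite training sets the critical rate follows from the order parameter equations, also in multilayer networks [1,2]. For recycled examples it has been found for the linear Adaline rule [3–5]. Luo and Wong [4] traced it to a collective mode, in which the fluctuations of the forces and of the weights feed each other. They also stressed that the activation of an example receives a "giant boost" whenever that example is learned, and they proposed nonlinear and multilayer networks as the next problem.

Two approaches to such networks are available. The mean-field theory [4,6], recently made rigorous by Fan and Wang [7], takes the number of weights to infinity at fixed time, and leaves the long-time behavior open. The other approach fixes the training set and linearizes about a minimum. There the threshold of mean-square stability is known exactly [8,9]. However, a mean square can be dominated by sequences of examples that practically never occur [10,11]. The fate of an actual run is decided by the top Lyapunov exponent [12], for which we know of no earlier formula in large networks.

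In this paper we find that exponent, and show that the giant boosts provide a second route to instability. Each example receives crosstalk of relative size $p^{-1/2}$ from the others. An unusual run of boosts amplifies it by a factor $M$ with probability about $M^{-\theta}$, where $\theta$ is the order at which the moments of the amplification start to diverge. If $\theta<2\beta$, then one of $p^\beta$ similar examples reaches $M=\sqrt p$. It feeds all the others, and the process repeats. This picture is borrowed from the freezing of directed polymers [13] and from models of random growth with redistribution [14]. Here the couplings are signed and quenched, and the boosts have memory.

The results are:

(a) a formula for the Lyapunov exponent, for deterministic training sets satisfying the conditions of Sec. II (Theorem 1);

(b) the critical learning rate of nondegenerate multilayer networks with sufficiently many Gaussian examples, and its comparison with the value for infinite training sets (Theorems 2 and 3);

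(c) an explicit case in which the stable learning rates do not form an interval (Corollary 4).

Section II describes the model. Section III states and proves the general formula, Sec. IV applies it, and Sec. V lists what remains open. The appendices contain two lemmas and the calculations for Gaussian inputs.

## II. FORMULATION

A network $f(\xi;J)$ with $N$ inputs and weights $J\in\mathbb R^d$ learns $p$ examples $(\xi^\mu,\tilde y_\mu)$. At each step an example $\mu$ is drawn uniformly at random, and

$$J\leftarrow J+\frac vN\,[\tilde y_\mu-f(\xi^\mu;J)]\,\nabla_Jf(\xi^\mu;J).\tag{1}$$

Let $J^*$ fit all the examples. To first order, the step multiplies $J-J^*$ by

$$I-u_\mu u_\mu^T,\qquad u_\mu=\sqrt{v/N}\,\nabla_Jf(\xi^\mu;J^*).$$

We measure time in epochs. Example $\mu$ is learned at the rings of a Poisson clock $n_\mu(t)$ of unit rate. The clocks are independent, and $\tilde n_\mu(t)=n_\mu(t)-t$. Let $U(t,s)$ be the ordered product of the matrices applied during $(s,t]$, and let $U(t)=U(t,0)$. The Lyapunov exponent is

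$$\gamma=\lim_{t\to\infty}\frac{\log\|U(t)\|}t=\inf_{t>0}\frac{\mathbb E\log\|U(t)\|}t\quad\text{a.s.}\tag{2}$$

Here $\mathbb E$ averages over the clocks only. By the law of large numbers, $\gamma$ is also the exponent per $p$ discrete steps.

Define the Hessians and Green's functions, with and without example $\mu$, by

$$H=\sum_\nu u_\nu u_\nu^T,\qquad H_\mu=H-u_\mu u_\mu^T,$$
$$D_{\mu\nu}(t)=u_\mu\cdot e^{-tH}u_\nu,\qquad G_{\mu\nu}(t)=u_\mu\cdot e^{-tH_\mu}u_\nu .$$

We consider a sequence of training sets with $p\to\infty$. In the following conditions $\omega,\Omega,c_0>0$ are constants, and $\log p\le\ell=p^{o(1)}$.

**(A1) Conditioning.** $\omega I\preceq H_\mu\preceq H\preceq\Omega I$ for all $\mu$. In particular $d<p$.

**(A2) Weak crosstalk.** $|G_{\mu\nu}(t)|\le\ell p^{-1/2}e^{-\omega t}$ for $\mu\ne\nu$ and $t\ge0$.

**(A3) Genericity.**

1. For each unit vector $w$, at least $c_0p$ examples have $|u_\nu\cdot w|\ge c_0p^{-1/2}$.
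2. All but $o(p^2)$ pairs have $|u_\mu\cdot u_\nu|\ge\ell^{-1}p^{-1/2}$.
3. $\big|1-|u_\mu|^2\big|\ge e^{-\ell}$ for all $\mu$.

Appendix C verifies these conditions for Gaussian inputs. Below, $c$ and $C$ are positive constants independent of $p$. From (A1), (A2) and the convolution identity $D_{\mu\nu}=G_{\mu\nu}-D_{\mu\mu}*G_{\mu\nu}$,

$$\sum_\nu D_{\mu\nu}(t)^2\le\Omega^2e^{-2\omega t},\qquad |D_{\mu\nu}(t)|\le C(1+t)\frac{\ell}{\sqrt p}e^{-\omega t}\quad(\mu\ne\nu).\tag{3}$$

## III. THE CAVITY METHOD

### A. The cavity activation and the one-example process

Fix a unit vector $w$, and let $x_\mu(t)=u_\mu\cdot U(t)w$. Let $t_1<t_2<\cdots$ be the rings of clock $\mu$. Variation of constants gives

$$x_\mu(t)=h_\mu(t)-\sum_{t_r\le t}G_{\mu\mu}(t-t_r)\,x_\mu(t_r-),\tag{4}$$

$$h_\mu(t)=u_\mu\cdot e^{-tH_\mu}w-\sum_{\nu\ne\mu}\int_0^tG_{\mu\nu}(t-s)\,x_\nu(s-)\,d\tilde n_\nu(s).\tag{5}$$

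This is an exact finite-size version of the relation between generic and cavity activations in Ref. [4].

The *one-example propagator* is $W_\mu(t,s)=\mathbb E[U(t,s)\mid n_\mu]$. It evolves with generator $-H_\mu$ between rings, and is multiplied by $I-u_\mu u_\mu^T$ at each ring. With $\rho_\mu(t,s)=u_\mu\cdot W_\mu(t,s)u_\mu$, the solution of Eq. (4) is

$$x_\mu(t)=h_\mu(t)-\sum_{t_r\le t}\rho_\mu(t,t_r)\,h_\mu(t_r-).\tag{6}$$

For $\theta>0$ define the moment exponent

$$\Gamma_\mu(\theta)=\max\Big\{-\omega,\ \lim_{t\to\infty}\frac1{\theta t}\log\mathbb E\|W_\mu(t,0)\|^\theta\Big\}.\tag{7}$$

The limit exists by submultiplicativity. The same definition applies to any kernel $G(t)=\int e^{-xt}\varrho(dx)$, where $\varrho$ is a measure on $[\omega,\Omega]$ of mass at most $\Omega$. In that case we work in $L^2(\varrho)$, with $u_\mu=1$ and with $H_\mu$ the multiplication by $x$.

**Lemma 1.** *The following hold uniformly over these processes.*

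*(a) $\Gamma$ is nondecreasing, and is bounded and Lipschitz on compact subsets of $(0,\infty)$.*

*(b) If $0<\theta<\theta'$, $\epsilon>0$ and $\Gamma(\theta')\le g$, then*
$$\mathbb E\sup_t\big(e^{-(g+\epsilon)t}\|W(t,0)\|\big)^\theta\le C(\theta,\theta',\epsilon,\omega,\Omega).$$

*(c) $\Gamma_\mu(\theta)$ depends only on the kernel $G_{\mu\mu}$, and is continuous under pointwise convergence of kernels.*

The proof is in Appendix A.

### B. The collective mode and the growth rate

Centering all the clocks gives

$$U(t)=e^{-tH}-\sum_\nu\int_0^te^{-(t-s)H}u_\nu u_\nu^T\,U(s-)\,d\tilde n_\nu(s).\tag{8}$$

Iteration expands $U(t)$ in mutually orthogonal iterated integrals, with a factor $D_{\nu\nu'}$ between successive rings. Second moments are therefore governed by the matrix

$$Q_{\mu\nu}(g)=\int_0^\infty e^{-2gt}D_{\mu\nu}(t)^2\,dt,\qquad g>-\omega.$$

It is positive semidefinite and has nonnegative entries. Mean-square stability means $\|Q(0)\|<1$, which is the continuous-time form of the criterion in Refs. [8,9].

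The terms of the expansion that involve only clock $\mu$ sum to $W_\mu$. Thus $\int e^{-2gt}\mathbb E\rho_\mu(t,0)^2dt=\sum_{k\ge1}Q_{\mu\mu}^k$, and the corresponding integral of $\mathbb E\|W_\mu\|_F^2$ is finite when this series converges. Hence

$$\Gamma_\mu(2)<g\ \Longrightarrow\ Q_{\mu\mu}(g)<1\ \Longrightarrow\ \Gamma_\mu(2)\le g.\tag{9}$$

To isolate the collective mode we admit only extended vectors:

$$q(g)=\max\{z^TQ(g)z:\ |z|=1,\ 0\le z_\mu\le\ell^3p^{-1/2}\},$$
$$\gamma_{\rm coll}=\inf\{g>-\omega:\ q(g)\le1\}.$$

For the individual examples, define

$$\gamma_k=\text{the $k$th largest of the numbers }\ \Gamma_\mu\Big(\frac{2\log k}{\log p}\Big),\quad\mu=1,\dots,p.$$

**Theorem 1.** *Assume (A1)–(A3), fix $\beta_0\in(0,1)$, and put*

$$\Lambda=\max\Big\{\gamma_{\rm coll},\ \max_{p^{\beta_0}\le k\le p}\gamma_k\Big\}.$$

*Then*

$$\Lambda-o(1)\ \le\ \max\{\gamma,-\omega\}\ \le\ \max\Big\{\Lambda,\ \max_\mu\Gamma_\mu(2\beta_0)\Big\}+o(1).\tag{10}$$

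*The upper bound does not need (A3).*

Fewer than $p^{\beta_0}$ examples can have $\Gamma_\mu(2\beta_0)>\Lambda$, and $\beta_0$ is arbitrary. Unless so small a group is decisive, Eq. (10) is therefore an asymptotic equality. In words, *the $k$th most dangerous example has to be stable only in the moment of order $2\log k/\log p$.*

We record three elementary bounds. Let $\Sigma(t)=U(t)U(t)^T$. A ring of clock $\nu$ increases $|Uw|^2$ by at most $\Omega x_\nu^2$. It increases $\operatorname{tr}\Sigma^2$ by at most $C|\Sigma u_\nu|^2$, because $(I-uu^T)^2=I+(|u|^2-2)uu^T$. Summing over $\nu$ gives

$$P(t):=\mathbb E\,U(t)^TU(t)\preceq e^{Ct}I,\qquad e^{-Ct}\operatorname{tr}\Sigma(t)^2\ \text{is a supermartingale}.\tag{11}$$

The martingale $s\mapsto\operatorname{tr}[P(t-s)\Sigma(s)]$ jumps by at most $Ce^{Ct}|\Sigma u_\nu|$ at a ring of clock $\nu$. Consequently

$$\operatorname{Var}\|U(t)\|_F^2\le Cp\,e^{Ct}.\tag{12}$$

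### C. Proof of the upper bound

We use fractional moments, as in localization theory [15], but with a different order for each group of examples.

The groups are combined through Lenglart's inequality [16], in the following form. Let $X\ge0$ be nondecreasing, but not necessarily adapted. Let $A\ge0$ be continuous, adapted and nondecreasing, with $A(0)$ deterministic. Let $\tau_0$ be a bounded stopping time, and suppose that $\mathbb EX(\tau)\le\mathbb EA(\tau)$ for all stopping times $\tau\le\tau_0$. Then

$$\mathbb EX(\tau_0)^b\le C_b\,\mathbb EA(\tau_0)^b,\qquad0<b<1.\tag{13}$$

Indeed, stopping when $A$ reaches $s$ gives
$$\mathbb P(X(\tau_0)>s)\le\mathbb P(A(\tau_0)\ge s)+s^{-1}\mathbb E\min\{A(\tau_0),s\},$$
and one integrates against $bs^{b-1}ds$.

*Step 1: the groups.* Let $g_0$ be the maximum on the right of Eq. (10). Fix $\epsilon>0$ and put $g=g_0+3\epsilon$. By Lemma 1(a) there is a fixed grid $\theta_j=2\beta_0+j\Delta$, ending at $\theta_{j_*}=2$, such that
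$$\Gamma_\mu(\theta+3\Delta)\le\Gamma_\mu(\theta)+\epsilon\qquad\text{for }\theta\in[2\beta_0,2].$$

Let $S_j=\{\mu:\Gamma_\mu(\theta_j)>g_0\}$. Then $S_0$ is empty. Taking $k=\lceil p^{\theta_j/2}\rceil$ in $\gamma_k\le g_0$ shows that $|S_j|\le p^{\theta_j/2}$.

The rare groups are $R_j=S_j\setminus S_{j-1}$ for $1\le j<j_*$. Their union is $R$, and the remaining examples form the bulk $B$. By construction,

$$\Gamma_\mu(\theta_j+2\Delta)\le g_0+\epsilon\ \text{ on }R_j,\qquad\Gamma_\mu(2)\le g_0+\epsilon\ \text{ on }B.\tag{14}$$

Let $T=\log^2p$. Let $\tau_0$ be the smaller of $T$ and the first time at which some clock has rung $\lceil3T\rceil$ times, so that $\mathbb P(\tau_0<T)\le pe^{-T}$. A hat denotes multiplication by $e^{-gt}$. For a set $S$ of examples put

$$Y_S(\tau)=\sum_{\mu\in S}\int_0^\tau\hat x_\mu(t)^2dt,\qquad Y=Y_B+Y_R.$$

An omitted time argument means $\tau_0$.

*Step 2: the bulk.* By Eqs. (9) and (14), $Q_{\mu\mu}(g_0+2\epsilon)\le1$ on $B$. Also $q(g_0+2\epsilon)\le1$. The integrands defining these quantities are at most $\Omega^2$, so their mass on $[0,1/(2\Omega^2)]$ is at most $1/2$. Hence there is a constant $\eta>0$ such that
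$$q(g)\le1-2\eta,\qquad Q_{\mu\mu}(g)\le1-2\eta\quad(\mu\in B).$$

Write $Q=Q(g)$. By Eq. (3), its row sums are at most $C$ and its off-diagonal entries are at most $C\ell^2/p$. Suppose that $\|Q_{BB}\|>1-\eta$. Its unit Perron vector $z$ would satisfy $\eta z_\mu\le C\ell^2p^{-1/2}$. It would then be admissible in $q(g)$, a contradiction.

Thus $z'=(I-Q_{BB})^{-1}\mathbf 1$ is nonnegative, with $|z'|\le\sqrt p/\eta$. The equation
$$(1-Q_{\mu\mu})z'_\mu=1+\sum_{\nu\in B\setminus\{\mu\}}Q_{\mu\nu}z'_\nu$$
then gives $z'_\mu\le C\ell^2$.

For a stopping time $\tau\le\tau_0$ let $y_\mu=\mathbb E\int_0^\tau\hat x_\mu^2dt$. Stopping the integrand of Eq. (8) at $\tau$ does not change $x_\mu$ before $\tau$. The Itô isometry therefore gives $y\le y^0+Qy$, where the contribution $y^0$ of $e^{-tH}w$ has $\sum_\mu y^0_\mu\le C$. Multiplying the rows in $B$ by $z'$ gives
$$\mathbb EY_B(\tau)\le C\ell^2\,\mathbb E[1+Y_R(\tau)].$$
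By Eq. (13),

$$\mathbb EY^{\beta_0}\le p^{o(1)}\big(1+\mathbb EY_R^{\beta_0}\big).\tag{15}$$

*Step 3: a rare group.* Fix $j$ and put $\vartheta=\theta_j+\Delta\in(2\beta_0,2]$. Define

$$\Theta_\mu(s)^2=\int_s^\infty e^{-2g(t-s)}\rho_\mu(t,s)^2dt,\qquad Z(\tau)=\sum_{\mu\in R_j}\int_0^\tau\hat h_\mu^2\,dt,$$
$$X(\tau)=\sum_{\mu\in R_j}\ \sum_{t_r\le\tau}\Theta_\mu(t_r)^\vartheta\,|\hat h_\mu(t_r-)|^\vartheta .$$

In Eq. (6), apply the triangle inequality in $L^2(dt)$, then Cauchy–Schwarz over the rings, then $\|\cdot\|_2\le\|\cdot\|_\vartheta$ for sequences. This gives

$$Y_{R_j}\le2Z+CT\,X^{2/\vartheta}.$$

By Eq. (14) and Lemma 1(b), $\mathbb E\Theta_\mu(s)^\vartheta\le C$. Moreover $\Theta_\mu(t_r)$ depends only on rings after $t_r$. Hence
$$\mathbb EX(\tau)\le C\,\mathbb E\sum_{\mu\in R_j}\int_0^\tau|\hat h_\mu|^\vartheta dt.$$
Equation (13) with $b=2\beta_0/\vartheta$, followed by Hölder's inequality, yields

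$$\mathbb EX^{2\beta_0/\vartheta}\le C\,(|R_j|T)^{(2/\vartheta-1)\beta_0}\,\mathbb EZ^{\beta_0}.$$

The Itô isometry in Eq. (5), together with (A2), gives
$$\mathbb EZ(\tau)\le C\ell^2\,\frac{|R_j|}p\,\mathbb E[p+Y(\tau)].$$
Apply Eq. (13) once more. Since $|R_j|^{2/\vartheta}/p\le p^{-\Delta/2}$, we obtain

$$\mathbb EY_{R_j}^{\beta_0}\le p^{o(1)}\big(|R_j|^{2/\vartheta}/p\big)^{\beta_0}\,\mathbb E(p+Y)^{\beta_0}\le p^{-c}\,\mathbb E(p+Y)^{\beta_0}.\tag{16}$$

*Step 4: conclusion.* By Eq. (11), $\mathbb EY^{\beta_0}$ is finite. Equations (15) and (16) then give $\mathbb EY^{\beta_0}\le p$ for large $p$.

Put $\mathcal I=\int_0^Te^{-2gt}\|U(t)\|^2dt$. Sum the bound just obtained over an orthonormal basis of vectors $w$, and use $\sum_\mu x_\mu^2\ge\omega|Uw|^2$. This shows that $\mathcal I\le p^C$ with probability $1-o(1)$. By Eq. (11), $\mathbb E(\log^+\mathcal I)^2\le CT^2$. Hence $\mathbb E\log^+\mathcal I=o(T)$. By Eq. (2) and Jensen's inequality,

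$$(\gamma-g)T\le\frac2T\int_0^T\big(\mathbb E\log\|U(t)\|-gt\big)dt\le\mathbb E\log(\mathcal I/T)\le o(T).$$

Since $\epsilon$ is arbitrary, the upper bound follows. ∎

### D. Proof of the lower bound

The sequence noise quickly gives any vector almost the typical overlap $p^{-1/2}$ with any prescribed direction.

**Lemma 2.** *Assume (A1)–(A3). For every $\eta>0$ there is $c>0$ such that, for large $p$, some time $t_0\in(0,1]$ satisfies*

$$\mathbb P\big(|\tilde w\cdot U(t_0)w|<p^{-1/2-\eta}\big)\le p^{-c}\quad\text{for all unit vectors }w,\tilde w.$$

The proof is in Appendix B. The lemma reduces the problem to a finite time, again $T=\log^2p$.

**Lemma 3.** *Assume (A1)–(A3), let $g$ be bounded, and fix $\eta,c>0$. Suppose that with probability at least $1-p^{-c}$,*

$$\|U(t)\|_F\ge p^{1/2+\eta}e^{gt}\quad\text{for some }t\le T.\tag{17}$$

*Then, for large $p$, there is $C_p<\infty$ such that $\mathbb E\log|U(t)w|\ge gt-C_p$ for all $t$ and all unit $w$. In particular $\gamma\ge g$.*

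*Proof.* A ring of clock $\nu$ changes $\log|Uw|$ by at most $C\ell\,x_\nu^2/|Uw|^2$ in absolute value. This follows by expanding the logarithm when the ratio is small, and from (A3.3) otherwise. The ratios sum to at most $\Omega$. So the total variation of $\log|Uw|$ over a time $T+1$ has second moment $p^{o(1)}$, whatever the starting vector.

Divide time into cycles. A cycle first runs for the time $t_0$ given by Lemma 2 with $\eta/2$. This takes the current vector, normalized to length one, to a vector $w'$. The cycle then continues until the propagator $A$ of this second part satisfies Eq. (17), or until a time $T$ has passed.

The matrix $A$ is independent of $w'$. Apply Lemma 2 to each row of $A$, and apply Markov's inequality with the squared row norms as weights. With probability $1-p^{-c'}$,
$$|Aw'|^2\ge\tfrac12\,p^{-1-\eta}\|A\|_F^2.$$

Thus $\log|U(t)w|-gt$ gains at least $\frac\eta2\log p-C$ during a cycle, except on an event of polynomially small probability. By Cauchy–Schwarz, that event changes the expected gain by $o(1)$. The values at the ends of the cycles therefore form a submartingale. Stop it at the first end after time $t$, and bound the overshoot by the total variation. ∎

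Fix $\epsilon>0$. It remains to verify Eq. (17) for $g\ge-\omega$ in two cases.

*Case 1: $\gamma_{\rm coll}>g+\epsilon$.* By the expansion of Eq. (8),

$$\Omega^2\,\mathbb E\|U(t)\|_F^2\ge\sum_{\mu,\nu}\mathbb E(u_\mu\cdot U(t)u_\nu)^2=\sum_{k\ge1}f_k(t),$$

where $f_k$ is the sum of the entries of the $k$-fold convolution of the matrix $(D_{\mu\nu}^2)$. Take an admissible $z$ with $z^TQz\ge1$, where $Q=Q(g+\epsilon)$. Since $Q$ is entrywise nonnegative and positive semidefinite,

$$\int_0^\infty e^{-2(g+\epsilon)t}f_k(t)\,dt=\mathbf 1^TQ^k\mathbf 1\ge p\ell^{-6}\,z^TQ^kz\ge p\ell^{-6}.$$

By Eq. (3), the integrand is at most $p\,\Omega^{2k}e^{-2\epsilon t}t^{k-1}/(k-1)!$. So there are constants $c_1,C_1$ such that times outside $[c_1k,C_1k]$ contribute at most $pe^{-k}$.

Choose $k=\lceil\zeta\log p\rceil$ with $\zeta>0$ fixed. Some $t_*\in[c_1k,C_1k]$ then satisfies
$$\mathbb E\|U(t_*)\|_F^2\ge p^{1-o(1)}e^{2(g+\epsilon)t_*}.$$
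If $\zeta$ is small, Eq. (12) shows that $\|U(t_*)\|_F^2$ exceeds half its mean with probability at least $1-p^{-1/2}$. This proves Eq. (17) with $\eta=\epsilon c_1\zeta/2$.

*Case 2: $\gamma_k\ge g+3\epsilon$ for some $k\ge p^{\beta_0}$.* Put $\theta=2\log k/\log p$. There are $k$ examples with $\Gamma_\mu(\theta)\ge g+3\epsilon$. Consider one of them, and write $W=W_\mu$.

A hat now multiplies a propagator over $(s,t]$ by $e^{-(g+\epsilon)(t-s)}$. Let $M=p^{1/2-\eta}$, with $\eta\le1/24$ to be chosen. For each integer $j\ge0$, let $\sigma_j$ be the first time $t\ge j$ with $\|\hat W(t,j)\|\ge M$. At that time the norm is at most $CM$.

We first show that

$$\mathbb P(\sigma_0\le T)\ge cM^{-\theta}.\tag{18}$$

Let $\sigma=\min\{\sigma_0,T\}$ and $\kappa=\mathbb E(e^{-\epsilon\sigma}\|\hat W(\sigma,0)\|)^\theta$. Cutting time into independent copies of $[0,\sigma]$ gives
$$\mathbb E\sup_t\big(e^{-\epsilon t}\|\hat W(t,0)\|\big)^\theta\le(CM)^\theta\sum_{n\ge0}\kappa^n.$$
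If $\kappa<1$, this implies $\Gamma_\mu(\theta)\le g+2\epsilon$, which is false. Hence
$$1\le\kappa\le(CM)^\theta\,\mathbb P(\sigma_0\le T)+(Me^{-\epsilon T})^\theta,$$
and Eq. (18) follows.

Call example $\mu$ *lucky* if its clock satisfies three conditions:

- $\sigma_0\le T$;
- $\sigma_0\le\sigma_j$ for all $j\ge1$;
- no interval $(j,j+1]$ with $j\le T$ contains more than $\log p/\sqrt{\log\log p}$ rings.

On the event in Eq. (18), choose $j\le T$ minimizing $\sigma_j$. The clock shifted by $j$ satisfies the first two conditions. By stationarity, these conditions have probability at least $cM^{-\theta}/(T+1)$. The third fails with probability smaller than any power of $1/p$. Thus the number $\mathcal L$ of lucky examples among the $k$ is a sum of independent indicators, with

$$\mathbb E\mathcal L\ge kM^{-\theta}p^{-o(1)}=p^{\theta\eta-o(1)}.$$

Now condition on a lucky clock $\mu$. Splitting at the next integer shows that $\|\hat W(\sigma_0,s)\|\le Mp^{o(1)}\le\sqrt p$ for all $s\le\sigma_0$. For $\nu\neq\mu$, the identity

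$$W(\sigma_0,s)u_\nu=e^{-(\sigma_0-s)H_\mu}u_\nu-\sum_{s<t_r\le\sigma_0}W(\sigma_0,t_r)u_\mu\,G_{\mu\nu}(t_r-s)$$

and (A2) then give $|\hat W(\sigma_0,s)u_\nu|\le p^{o(1)}$.

Choose unit vectors with $\tilde w\cdot\hat W(\sigma_0,0)w\ge M$. By variation of constants,

$$\tilde w\cdot[\hat W(\sigma_0,0)-\hat U(\sigma_0)]w=\sum_{\nu\ne\mu}\int_0^{\sigma_0}\big[\tilde w\cdot\hat W(\sigma_0,s)u_\nu\big]\big[u_\nu\cdot\hat U(s-)w\big]\,d\tilde n_\nu(s).$$

Let $\tau$ be the first time at which $\|\hat U(t)\|\ge Mp^{-\eta}$. The right side, stopped at $\tau$, has conditional variance at most $M^2p^{-2\eta+o(1)}$. If $\tau>T$, the left side is at least $M/2$. Hence $\mathbb P(\tau>T\mid n_\mu)\le p^{-\eta}$ whenever $\mu$ is lucky.

Summing over $\mu$ gives $\mathbb E[\mathcal L\,1_{\tau>T}]\le p^{-\eta}\mathbb E\mathcal L$. By Chebyshev's inequality for $\mathcal L$,
$$\mathbb P(\tau>T)\le2p^{-\eta}+4/\mathbb E\mathcal L\le p^{-c}.$$

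Finally, by the supermartingale in Eq. (11), $\|U(t)\|\le p^{1/3}e^{Ct}$ for all $t$ with probability at least $1-p^{-1/3}$. On this event $\tau\ge c_2\log p$, with $c_2$ independent of $\eta$. When also $\tau\le T$,
$$\|U(\tau)\|\ge p^{1/2-2\eta+\epsilon c_2}e^{g\tau}.$$
Choosing $\eta\le\epsilon c_2/3$ gives Eq. (17). This completes the proof of Theorem 1. ∎

## IV. RESULTS AND DISCUSSIONS

### A. The critical learning rate of multilayer networks

Consider $f(\xi;J)=\Phi(J_1\cdot\xi,\dots,J_K\cdot\xi)$, where $K$ is fixed and $\Phi$ has a bounded continuous gradient. The labels are produced without noise by a teacher $J^*=(B_1,\dots,B_K)$ with orthonormal weights. There are $p=\lfloor\alpha N\rfloor$ independent inputs

$$\xi^\mu=\sum_ky_k^\mu B_k+s_\mu\xi^\mu_\perp,$$

with $\xi_\perp^\mu$ standard Gaussian on the orthogonal complement of the teacher.

*Ordinary* examples are standard Gaussian, so that $s_\mu=1$ and $y^\mu\sim\mathcal N(0,I_K)$. We also allow finitely many *rare classes*. Class $i$ consists of $\lceil p^{\beta_i}\rceil$ examples, $0<\beta_i<1$, with prescribed values $y^\mu=y^{(i)}$ and $s_\mu=s_i>0$.

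Write $a=\nabla\Phi(y)$, and let $\langle\cdot\rangle$ average over $y\sim\mathcal N(0,I_K)$. We call the network *nondegenerate* if, for each nonzero vector $b$ and each nonzero matrix $A$, both $a\cdot b$ and $a\cdot Ay$ are almost surely nonzero. Adaline, $\Phi(y)=y$, is nondegenerate. So is the soft committee machine $\Phi=\sum_k\operatorname{erf}(y_k/\sqrt2)$, since the analytic functions $e^{-y_k^2/2}$ are linearly independent over the polynomials.

Let $m(z)$ be the $K\times K$ analytic solution, asymptotic to $I/z$ at infinity, of the Dyson equation

$$m^{-1}=zI+\alpha\Big\langle\frac{aa^T}{1+a^Tma}\Big\rangle.\tag{19}$$

It is the Laplace transform of a matrix Green's function $\mathcal G(t)$. For a function $\phi(a)$ and imaginary $z\ne0$, let $X_\phi(z)$ solve the linear equation

$$X_\phi=\alpha\,m\,\Big\langle\frac{aa^T\,[\phi(a)+a^TX_\phi a]}{|1+a^Tma|^2}\Big\rangle\,\bar m,\tag{20}$$

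and define

$$(\mathcal Q\phi)(a)=\int_{i\mathbb R}\frac{|dz|}{2\pi}\,\frac{|a^Tma|^2\,\phi(a)+a^TX_\phi a}{|1+a^Tma|^2}.\tag{21}$$

Appendix C shows that $\mathcal Q$ is a bounded self-adjoint operator on $L^2$ of the law of $a$. Its first term describes the boosts of an example itself, and its second term describes the collective feedback. Put

$$v_c(\alpha)=1/\|\mathcal Q\|.$$

For class $i$, let $\Gamma_i$ be the exponent (7) of the kernel $v\,a_i^T\mathcal G(vt)a_i$, where $a_i=s_i\nabla\Phi(y^{(i)})$. Its sign does not depend on the floor $-\omega$.

For the nonlinear dynamics (1), call the teacher *stable* if the probability of exponential convergence to $J^*$ tends to one as the initial weights tend to $J^*$. Call it *unstable* if there is a ball around $J^*$ that is left almost surely from every other initial point. These neighborhoods may depend on $N$.

**Theorem 2.** *For each nondegenerate network there is a finite $\alpha_0$, which can be taken to be $1$ for Adaline, with the following property. For $\alpha>\alpha_0$ and fixed $v>0$, with probability tending to one over the training set as $N\to\infty$:*

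*(a) if $v<v_c(\alpha)$ and $\Gamma_i(2\beta_i)<0$ for every rare class, then $\gamma\le-c$ and the teacher is stable;*

*(b) if $v>v_c(\alpha)$, or if $\Gamma_i(2\beta_i)>0$ for some rare class, then $\gamma\ge c$ and the teacher is unstable.*

*Proof.* Appendix C shows that (A1)–(A3) hold with probability tending to one. It also gives two limits in probability:

- both $q(0)$ and the norm of the block of $Q(0)$ on the ordinary examples tend to $v/v_c$;
- $G_{\mu\mu}$ tends to the kernel of class $i$, uniformly over that class.

By Eq. (3), $\|Q(g)-Q(0)\|\le C|g|$ near $g=0$. Choose $\beta_0$ smaller than every $\beta_i$.

In case (a) it follows that $\gamma_{\rm coll}\le-c$. By Eq. (9), $\Gamma_\mu(2)\le-c$ for all ordinary examples. By Lemma 1, there is $\delta>0$ such that $\Gamma_\mu(2\beta_i+2\delta)\le-c$ in class $i$. An example with $\Gamma_\mu(2\log k/\log p)>-c$ must therefore belong to a class with $p^{\beta_i}\le kp^{-\delta}$. There are fewer than $k$ such examples, so $\gamma_k\le-c$. Also $\max_\mu\Gamma_\mu(2\beta_0)\le-c$, and Theorem 1 applies.

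In case (b), either $\gamma_{\rm coll}\ge c$, or $\gamma_k\ge c$ for $k=\lceil p^{\beta_i}\rceil$. Theorem 1 applies again.

The passage to the nonlinear dynamics is standard [12]. Let $U_n$ be the product of $n$ discrete steps. In case (a), $\mathbb E\log\|U_n\|<-1$ for some $n$. In case (b), Lemma 3 and the $O(\sqrt n)$ fluctuations of the Poisson count give $\inf_{|w|=1}\mathbb E\log|U_nw|>1$ for some $n$.

There are finitely many $n$-step maps, each with an invertible derivative at $J^*$. In a small ball, $\log|J-J^*|$ observed every $n$ steps therefore has bounded increments. Its drift is at most $-1/2$ in case (a), and at least $1/2$ in case (b). Azuma's inequality gives both conclusions. ∎

As a check, for Gaussian Adaline all row sums of $Q(g)$ approach $p^{-1}\operatorname{tr}[H^2/2(H+g)]$. A weight decay $\lambda$ shifts exponents by $-\alpha v\lambda$. Setting the row sum equal to one at $g=\alpha v\lambda$ reproduces the slow-mode condition of Refs. [3,4].

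### B. The price of recycling

With fresh examples, the matrix $S$ of overlaps of small deviations orthogonal to the teacher obeys [1,2]
$$\dot S=-v\langle aa^TS+Saa^T\rangle+v^2\langle(a^TSa)\,aa^T\rangle.$$
Its critical rate $v_\infty$ is given by

$$\frac1{v_\infty}=\max_{S=S^T\ne0}\frac{\langle(a^TSa)^2\rangle}{2\langle|Sa|^2\rangle}.\tag{22}$$

For Adaline without weight decay, the critical rate is $2$ whether or not the examples are recycled. This is an exception.

**Theorem 3.** *For a nondegenerate network and $\alpha>\alpha_0$,*
$$2/\sup|a|^2\le v_c(\alpha)\le v_\infty.$$
*Equality $v_c(\alpha)=v_\infty$ holds if and only if $|a|$ is almost surely constant.*

*Proof.* Take $v=1$ and no rare classes. The sum rule $\sum_\nu Q_{\mu\nu}(0)=|u_\mu|^2/2$ gives $\mathcal Q1=|a|^2/2$. This proves the first inequality, and gives $v_c=2/|a|^2$ when $|a|$ is constant. In that case Cauchy–Schwarz and the choice $S=I$ give the same value in Eq. (22).

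Suppose now that $|a|$ is not constant. For a symmetric matrix $\Sigma$, put $z_\mu=u_\mu\cdot\Sigma u_\mu$ and $H_z=\sum_\mu z_\mu u_\mu u_\mu^T$. With $L\Sigma=H\Sigma+\Sigma H$, we have
$$|z|^2=\operatorname{tr}\Sigma H_z,\qquad z^TQ(0)z=\operatorname{tr}H_zL^{-1}H_z.$$
Cauchy–Schwarz gives

$$\sum_\mu(u_\mu\cdot\Sigma u_\mu)^2\le2\|Q(0)\|\operatorname{tr}H\Sigma^2.\tag{23}$$

Consider the quadratic form
$$\mathcal B(\Sigma)=\frac1N\Big[\sum_\mu(u_\mu\cdot\Sigma u_\mu)^2-\frac2{v_\infty}\operatorname{tr}H\Sigma^2\Big].$$
By Eq. (23), $|\mathcal B(\Sigma)|\le C\|\Sigma\|_F^2/N$. Let $S$ attain the maximum in Eq. (22). Then $\mathcal B(S\otimes I)\to0$. Up to an error of operator norm $o(1)$, the gradient of $\mathcal B$ at $S\otimes I$ is $2E/N$, where

$$E=\frac1N\sum_\mu A(a_\mu)\otimes\xi^\mu\xi^{\mu T},\qquad A(a)=(a^TSa)\,aa^T-\frac{aa^TS+Saa^T}{v_\infty},$$

and $a_\mu=\nabla\Phi(y^\mu)$. The second moment of Eq. (C1) below gives
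$$\|E\|_F^2/N\to\alpha\langle\|A\|_F^2\rangle+\alpha^2\|\langle A\rangle\|_F^2.$$

If $A(a)=0$, multiplication by $a$ shows that $Sa$ is parallel to $a$. Since $Sa\ne0$ almost surely, it follows that $|a|^2=2/v_\infty$. As $|a|$ is not constant, the limit above is positive. Hence $\mathcal B(S\otimes I+\delta E)\ge c$ for a small fixed $\delta>0$. Equation (23) then gives $\|\mathcal Q\|>1/v_\infty$. ∎

### C. Stability restored by a larger learning rate

**Corollary 4.** *Take Adaline with one rare class of size $\lceil p^\beta\rceil$, where $0<\beta<1$. Fix $\kappa,b>0$. Let the rare inputs have variance $s^2=\kappa\alpha$, let $v=b/\alpha$, and put*

$$\Gamma_\infty(\theta)=\frac{|1-\kappa b|^\theta-1}\theta-b.\tag{24}$$

*For all sufficiently large fixed $\alpha$, with probability tending to one as $N\to\infty$, the teacher is stable if $\Gamma_\infty(2\beta)<0$ and unstable if $\Gamma_\infty(2\beta)>0$. If $\Gamma_\infty(2)>0$, then $\mathbb E\|U(t)\|^2$ diverges.*

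*Proof.* We have $v<v_c=2$ for large $\alpha$. The kernel of the rare class is $\kappa b\int e^{-bxt}F_\alpha(dx)$, where $F_\alpha$ is the Marchenko–Pastur law with edges $(1\pm\alpha^{-1/2})^2$. It tends to $\kappa be^{-bt}$ as $\alpha\to\infty$.

For this limit, $W(t,0)=e^{-bt}(1-\kappa b)^{n(t)}$, whose moment exponents are given by Eq. (24). Apply Lemma 1(c) and Theorem 2. The last claim follows from Jensen's inequality $\mathbb E\|U\|^2\ge\mathbb E\|W_\mu\|^2$. ∎

For example, take $\beta=1/4$ and $\kappa=5/2$. Then $\Gamma_\infty(1/2)>0$ precisely when $b^2-6b+8<0$. In the limit of Corollary 4, the three criteria compare as follows.

| $b=\alpha v$ | Mean field | Mean square | Actual dynamics |
|---|---|---|---|
| $0<b<28/25$ | stable | stable | stable |
| $28/25<b<2$ | stable | unstable | stable |
| $2<b<4$ | stable | unstable | **unstable** |
| $b>4$ | stable | unstable | **stable** |

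The mean-field limit does not see a vanishing fraction of the examples. The mean square counts runs of boosts that are too improbable to occur among $p^{1/4}$ examples.

Stability returns because the damping supplied by the ordinary examples is linear in $v$, whereas the relevant moment of a boost grows only as $v^{2\beta}$. The mean-square criterion can never show this effect, since $Q(0)$ is proportional to $v$.

## V. CONCLUSION

Under (A1)–(A3), on-line learning with recycled examples has two mechanisms of instability. One is the collective mode known from Adaline. The other consists of repeated boosts of individual examples, and is controlled by a moment whose order depends on how many such examples there are.

Three restrictions remain. We have not proved the matching lower bound when only $p^{o(1)}$ examples are decisive, where we expect the Lyapunov exponent of the one-example process to appear. The assumptions exclude networks with more weights than examples. Finally, the nonlinear statements are local, and give no bound on the basin of attraction that is uniform in $N$.

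## APPENDIX A: MOMENTS OF THE ONE-EXAMPLE PROCESS

We prove Lemma 1. Write $u$ and $H$ for $u_\mu$ and $H_\mu$.

(a) By Hölder's inequality, $\Gamma$ is nondecreasing and $\theta\Gamma(\theta)$ is convex. Since $\|W(t,0)\|\le(1+\Omega)^{n(t)}$,
$$-\omega\theta\le\theta\Gamma(\theta)\le(1+\Omega)^\theta-1.$$
Uniformly bounded convex functions are uniformly Lipschitz on interior compact sets.

(b) We use the Mecke formula [17]. The expected sum of a functional over tuples of distinct rings equals the integral, over their positions, of its expectation with rings inserted at those positions.

Fix $\theta_1\in(\theta,\theta')$, and put
$$\check\rho(t,s)=e^{-(g+\epsilon/2)(t-s)}\rho(t,s),\qquad b_j=\int_j^{j+1}\mathbb E|\check\rho(t,0)|^{\theta_1}dt.$$
We claim that $b_j\le C$ for all $j$. This is clear for $j=0$.

For $j\ge1$, take $0=s_0<s_1<\dots<s_k$ with all gaps in $[j,j+1)$. For $A\subseteq\{1,\dots,k-1\}$, let $\rho^A$ be the response with extra rings at the times $s_i$, $i\in A$. Since $uu^T=I-(I-uu^T)$,

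$$\prod_{i=1}^k\check\rho(s_i,s_{i-1})=\sum_A(-1)^{|A|}\check\rho^A(s_k,0).$$

The factors on the left are independent. Taking moments and integrating over the gaps gives
$$b_j^k\le C^k\sum_A\int\mathbb E|\check\rho^A(s_k,0)|^{\theta_1}\,ds_1\cdots ds_k.$$

The $s_i$ lie in distinct unit intervals $I_i$ with integer endpoints, and there are at most $2^k$ possible sequences of such intervals. Let $n(I)$ count the rings in $I$. For each sequence, the Mecke formula and Hölder's inequality bound the integral by

$$\sup_t\mathbb E\Big[|\check\rho(t,0)|^{\theta_1}\prod_{i\in A}n(I_i)\Big]\le C^k\sup_t\big(\mathbb E|\check\rho(t,0)|^{\theta'}\big)^{\theta_1/\theta'}.$$

The last supremum may depend on the kernel, but it is finite because $\Gamma(\theta')\le g$. Taking $k$th roots and letting $k\to\infty$ proves the claim with a uniform constant.

Next, expand in the first and last rings that are used:

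$$W(t,0)=e^{-tH}+\sum_{r\le r',\ t_{r'}\le t}c_{r'r}\,e^{-(t-t_{r'})H}uu^Te^{-t_rH}.\tag{A.1}$$

Here $c_{rr}=-1$, and $c_{r'r}=\rho(t_{r'}-,t_r)$ for $r<r'$. Since $g\ge-\omega$,

$$\sup_te^{-(g+\epsilon)t}\|W(t,0)\|\le1+\Omega\Big(\sum_{r\le r'}e^{-\epsilon t_{r'}/4}\Big)\Big(1+\sup_{r<r'}e^{-\epsilon t_{r'}/4}|\check\rho(t_{r'}-,t_r)|\Big).$$

The first bracket has moments of all orders. The second has a bounded moment of order $\theta_1$, as one sees by replacing the supremum of the $\theta_1$th powers by their sum and using the Mecke formula and the claim. Hölder's inequality proves (b).

(c) Put $V(t)=e^{-\omega t}+\|W(t,0)-e^{-tH}\|$. It lies between $\max\{e^{-\omega t},\|W(t,0)\|\}$ and three times this quantity. Submultiplicativity, together with (a) and (b), gives

$$e^{\theta\Gamma(\theta)t}\le\mathbb EV(t)^\theta\le C_\epsilon\,e^{\theta(\Gamma(\theta)+2\epsilon)t}.$$

Thus $\Gamma(\theta)$ is the uniform limit of $(\theta t)^{-1}\log\mathbb EV(t)^\theta$. Given the rings, the coefficients and the Gram matrices of the vectors in Eq. (A.1) are continuous functions of finitely many values of $G$. Hence so is $V(t)$. Dominated convergence proves (c). ∎

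## APPENDIX B: MIXING BY THE SEQUENCE NOISE

We prove Lemma 2. The Kolmogorov–Rogozin inequality [18] concerns independent real variables $X_\nu$. Suppose that $X_\nu$ lies outside any given interval of length $b$ with probability at least $\pi_\nu$. Then their sum lies in any given interval of length $L\ge b$ with probability at most $C(L/b)(\sum_\nu\pi_\nu)^{-1/2}$.

Let $\delta=p^{-\zeta}$, with $0<\zeta<1/14$ fixed. Let $w,\tilde w$ be unit vectors for which at least $c_0p/2$ examples have both $|u_\nu\cdot w|$ and $|u_\nu\cdot\tilde w|$ at least $\delta p^{-1/2}$. We first prove that, for $t=\delta^{12}$,

$$\mathbb P\big(|\tilde w\cdot U(t)w|\le\delta^9p^{-1/2}\big)\le C\delta.\tag{B1}$$

In the expansion of Eq. (8), separate the terms that involve only one clock:
$$\tilde w\cdot U(t)w=\text{constant}+\sum_\nu X_\nu+Y,\qquad X_\nu=\tilde w\cdot W_\nu(t,0)w.$$
The $X_\nu$ are independent.

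A term of order $k$ in $Y$ contains an off-diagonal factor $D_{\nu\nu'}$ in one of $k-1$ positions. Bound its square by $C\ell^2/p$, and sum the two remaining chains using Eq. (3). This gives

$$\mathbb EY^2\le\frac{\ell^2}p\sum_{k\ge2}\frac{k(Ct)^k}{k!}\le\frac{C\ell^2t^2}p.$$

A single ring at time $s$ changes $X_\nu$ from its value with no ring by
$$-(u_\nu\cdot e^{-(t-s)H_\nu}\tilde w)(u_\nu\cdot e^{-sH_\nu}w).$$
Put $\bar x_\nu(s)=u_\nu\cdot e^{-sH}w$. Then $u_\nu\cdot e^{-sH_\nu}w=(\bar x_\nu+G_{\nu\nu}*\bar x_\nu)(s)$, and so
$$\sup_{s\le t}|u_\nu\cdot(e^{-sH_\nu}-I)w|\le Ct\sum_{k\ge0}|u_\nu\cdot H^kw|/k!.$$
The squares of the right sides sum to at most $Ct^2$. Only $o(p)$ of them exceed $\delta p^{-1/2}/2$, and the same holds for $\tilde w$.

For at least $c_0p/3$ examples, a single ring at any time therefore changes $X_\nu$ by at least $\delta^2/(4p)$. For these we may take $b=\delta^2/(8p)$ and $\pi_\nu=te^{-t}$. Apply the Kolmogorov–Rogozin inequality with $L=4\delta^9p^{-1/2}$, and Chebyshev's inequality to $Y$. The probability in Eq. (B1) is at most $C\delta+C\ell^2\delta^6$, as required.

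Now let $w,\tilde w$ be arbitrary unit vectors. We apply Eq. (B1) twice, with $11\zeta<1/14$.

By (A3.1) and (A3.2), the pair $w$, $u_\mu/|u_\mu|$ meets its hypothesis for all but $o(p)$ examples $\mu$. These examples have $|u_\mu|\ge c/\ell$, because $\Omega|u_\mu|^2\ge\sum_\nu(u_\mu\cdot u_\nu)^2$. Let $w'=U(\delta^{12})w$. By Eq. (B1), Eq. (11) and Markov's inequality, with probability $1-C\delta$ we have $|w'|\le1/\delta$ and

$$|u_\mu\cdot w'|\ge\delta^{10}p^{-1/2}\quad\text{for all but }c_0p/2\text{ examples}.$$

On this event $|w'|\ge c\delta^{10}$. By (A3.1), the pair $w'/|w'|$, $\tilde w$ meets the hypothesis of Eq. (B1) with $\delta^{11}$ in place of $\delta$. So at $t_0=\delta^{12}+\delta^{132}$,
$$|\tilde w\cdot U(t_0)w|\ge\delta^{110}p^{-1/2}$$
with probability $1-C\delta$. It suffices to take $\zeta\le\eta/110$. ∎

## APPENDIX C: GAUSSIAN INPUTS

Here $u_\mu=\sqrt{v/N}\,\nabla\Phi(y^\mu)\otimes\xi^\mu$, and we take $\ell=\log^2p$. Bounds hold with probability tending to one, and limits are in probability. We use the standard estimates for Gaussian matrices, nets and Gaussian quadratic forms [19].

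### 1. Conditions (A1)–(A3)

The norm bound for Gaussian matrices gives $H\preceq\Omega I$. For an ordinary example put $\psi_\mu=a_\mu\otimes\xi^\mu$. For $\alpha\ge1$ we have $\sum_\mu(\psi_\mu\cdot w)^2\le C_1^2p|w|^2$, with $C_1$ independent of $\alpha$.

For a unit vector $w$, the variable $\psi\cdot w$ has the law of $a\cdot(Ay+A'y')$. Here $y'$ is an independent copy of $y$, and $\|A\|_F^2+\|A'\|_F^2=1$. This compact family of laws has no atom at zero, by nondegeneracy. Hence
$$\pi(\epsilon):=\sup_{|w|=1}\mathbb P(|\psi\cdot w|\le\epsilon)\to0\qquad(\epsilon\to0),$$
uniformly in $N$.

Fix $0<b<1/3$, and take a net of the sphere with mesh $\epsilon\sqrt b/(2C_1)$. Moving to the nearest net point changes at most $bp$ projections by more than $\epsilon/2$. At a given net point, the probability that fewer than $2bp$ projections exceed $\epsilon$ is at most $2^p\pi(\epsilon)^{(1-3b)p}$. A union bound proves (A3.1), provided that

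$$\alpha\Big[(1-3b)\log\frac1{\pi(\epsilon)}-\log2\Big]>K\log\frac{6C_1}{\epsilon\sqrt b}.$$

With $b$ and $\epsilon$ fixed and small, this holds for all large $\alpha$. For Adaline, $\pi(\epsilon)\le\epsilon$, so it can be arranged for every $\alpha>1$. Condition (A3.1) implies $H_\mu\succeq2\omega I$ for some $\omega>0$, which completes (A1).

For (A2), the vector $w(t)=e^{\omega t}e^{-tH_\mu}u_\nu$ is independent of example $\mu$, and
$$\sup_t|u_\mu\cdot w(t)|\le\int_0^\infty|u_\mu\cdot\dot w(t)|\,dt.$$
Condition on the other examples, with $2\omega I\preceq H_\mu\preceq\Omega I$. The integral then has sub-Gaussian norm $O(N^{-1/2})$. A union bound over pairs proves (A2).

For two ordinary examples, $\sqrt N\,u_\mu\cdot u_\nu$ converges in law to $v\,a_\mu\cdot a_\nu$ times an independent Gaussian variable. This limit has no atom at zero, so Markov's inequality gives (A3.2).

Given $y^\mu$, the quantity $|u_\mu|^2$ is affine in a $\chi^2_{N-K}$ variable. Condition (A3.3) therefore fails with probability at most $p^Ce^{-\ell}+o(1)$.

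### 2. The limit of $Q(0)$

Since $Q(0)$ is proportional to $v$, set $v=1$. Let $R(z)=(H+z)^{-1}$. For a continuous $\phi$ let $H_\phi=\sum_\mu\phi(a_\mu)u_\mu u_\mu^T$, summed over the ordinary examples. We need the normalized traces of the $N\times N$ blocks of $R(z)$ and of $R(z)H_\phi R(z')$. The rare examples and the teacher directions are perturbations of rank $o(N)$, and do not affect these traces.

We use the block form of the Marchenko–Pastur argument [20]. Let $A_\mu$ be bounded i.i.d. matrices of fixed size, independent of the $\xi_\perp^\mu$. Let $\mathbf m_N$ be the matrix of normalized block traces of
$$\Big(Z\otimes I+N^{-1}\sum_\mu A_\mu\otimes\xi_\perp^\mu\xi_\perp^{\mu T}\Big)^{-1},$$
with $\|Z^{-1}\|$ small. The Woodbury identity and the concentration of quadratic forms give
$$I=Z\mathbf m_N+N^{-1}\sum_\mu A_\mu(I+\mathbf m_NA_\mu)^{-1}\mathbf m_N+o(1).$$
The associated fixed point map is a contraction near $Z^{-1}$. Hence $\mathbf m_N$ converges to the solution of

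$$\mathbf m^{-1}=Z+\alpha\langle A(I+\mathbf mA)^{-1}\rangle.\tag{C1}$$

Apply this with

$$Z=\begin{pmatrix}zI&0\\0&z'I\end{pmatrix},\qquad A=\begin{pmatrix}aa^T&-\phi(a)\,aa^T\\0&aa^T\end{pmatrix}.$$

The diagonal blocks of the resolvent are $R(z)$ and $R(z')$, and its corner block is $R(z)H_\phi R(z')$. By (A1) and Vitali's theorem, convergence extends to $\operatorname{Re}z,\operatorname{Re}z'>-\omega$. The diagonal blocks of Eq. (C1) give Eq. (19). Its corner block at $z'=\bar z\in i\mathbb R$ gives Eq. (20). The denominators do not vanish there, because $\operatorname{Re}m\succ0$.

The solution of Eq. (20) is unique. Its homogeneous part $\mathcal T$ preserves positive semidefiniteness. By Eq. (19), the positive definite matrix $P=(\bar m-m)/(z-\bar z)$ satisfies $P=m\bar m+\mathcal T(P)$. So $\mathcal T$ has spectral radius less than one.

The same identity gives, for real vectors $b$,
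$$0\preceq(1-\mathcal T)^{-1}(mbb^T\bar m)\preceq|b|^2P.$$
Also $\|P\|\le C/(1+|z|^2)$, since $P$ is the limiting block trace of $R(z)R(\bar z)$. Thus $\mathcal Q$ is multiplication by a continuous function $\chi(a)\ge0$, plus an integral operator $\mathcal K$ with a bounded, continuous, nonnegative kernel.

By Parseval's identity, with the sum taken over ordinary examples,

$$\sum_\nu Q_{\mu\nu}(0)\phi(a_\nu)=\int_{i\mathbb R}\frac{|dz|}{2\pi}\,u_\mu^TR(z)H_\phi R(\bar z)u_\mu.$$

Put $R_\mu=(H_\mu+z)^{-1}$, so that $Ru_\mu=R_\mu u_\mu/(1+u_\mu^TR_\mu u_\mu)$. Separate the term $\nu=\mu$ of $H_\phi$. What remains are quadratic forms in $u_\mu$ with bounded matrices independent of $u_\mu$, and these concentrate uniformly in $\mu$. The integrands are uniformly Lipschitz in $z$ and bounded by $C/(1+|z|^2)$. Hence

$$\max_{\mu\ \rm ordinary}\Big|\sum_\nu Q_{\mu\nu}(0)\phi(a_\nu)-(\mathcal Q\phi)(a_\mu)\Big|\to0.\tag{C2}$$

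In particular, $\mathcal Q$ inherits symmetry from $Q(0)$. Continuous nonnegative test functions give admissible vectors, so $\liminf q(0)\ge\|\mathcal Q\|$.

Conversely, let $\lambda'>\|\mathcal Q\|$ and $\phi=(\lambda'-\mathcal Q)^{-1}1$. The Neumann series gives $\phi\ge1/\lambda'$. The identity $\phi=(1+\mathcal K\phi)/(\lambda'-\chi)$ shows that $\phi$ is continuous on the support of the law of $a$. Equation (C2) and the Schur test bound the norm of the ordinary block of $Q(0)$ by $\lambda'$.

An admissible vector has norm $o(1)$ on the rare classes. Therefore $q(0)$ and the norm of the ordinary block both tend to $\|\mathcal Q\|$.

Finally, $u_\mu^TR_\mu(z)u_\mu\to a_i^Tm(z)a_i$ uniformly over class $i$. These are Stieltjes transforms of measures on a fixed compact interval. Restoring $v$, we conclude that $G_{\mu\mu}(t)\to v\,a_i^T\mathcal G(vt)a_i$. ∎

## References

[1] M. Biehl and H. Schwarze, J. Phys. A **28**, 643 (1995).

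[2] D. Saad and S. A. Solla, Phys. Rev. E **52**, 4225 (1995).

[3] P. Sollich and D. Barber, Europhys. Lett. **38**, 477 (1997).

[4] P. Luo and K. Y. M. Wong, *Dynamical and stationary properties of on-line learning from finite training sets*, arXiv:cond-mat/0208578.

[5] C. Paquette, K. Lee, F. Pedregosa and E. Paquette, *SGD in the large: Average-case analysis, asymptotics, and stepsize criticality*, arXiv:2102.04396.

[6] J. A. F. Heimel and A. C. C. Coolen, J. Phys. A **34**, 9009 (2001).

[7] Z. Fan and L. Wang, *High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models*, arXiv:2601.21093.

[8] C. Ma and L. Ying, *On linear stability of SGD and input-smoothness of neural networks*, NeurIPS (2021).

[9] R. Mulayoff and T. Michaeli, *Exact mean square linear stability analysis for SGD*, COLT (2024).

[10] V. H. Nascimento and A. H. Sayed, IEEE Trans. Signal Process. **48**, 1609 (2000).

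[11] L. Ziyin, B. Li, T. Galanti and M. Ueda, arXiv:2303.13093.

[12] D. Chemnitz and M. Engel, *Characterizing dynamical stability of stochastic gradient descent in overparameterized learning*, arXiv:2407.20209.

[13] B. Derrida and H. Spohn, J. Stat. Phys. **51**, 817 (1988); J. Cook and B. Derrida, J. Stat. Phys. **61**, 961 (1990).

[14] J.-P. Bouchaud and M. Mézard, Physica A **282**, 536 (2000); M. Bernard, J.-P. Bouchaud and P. Le Doussal, *A mean-field theory for heterogeneous random growth with redistribution*, arXiv preprint (2025).

[15] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[16] E. Lenglart, Ann. Inst. H. Poincaré B **13**, 171 (1977).

[17] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017).

[18] B. A. Rogozin, Theory Probab. Appl. **6**, 94 (1961).

[19] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

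[20] V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. **1**, 457 (1967).
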